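# The Exact Noise Floor of Weighted Recombination with a Descent Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction adaptation evolution strategy (DAES) of Kimiaei and Yousefi prevents sampled directions from cancelling by giving almost all recombination weight to the best one. We ask what this costs under bounded noise. Consider methods that use $N$ evaluations, move along combinations of isotropic directions with effective selection mass at most $\mu$, and accept only observed decreases. For curvature between $m$ and $L$, noise level $\omega$, and budgets between polynomial and exponential in the dimension $n$, we prove that the smallest gradient norm they can guarantee satisfies
$$\varepsilon^2\sim(L-m)\,\omega\sqrt{\frac{2n}{\log N}}+\frac{2nL\omega}{\mu\log N}.$$
Thus DAES can stall at $\sqrt{2nL\omega/\log N}$ under every tuning, and recombination helps until $\mu$ has order $\sqrt{n/\log N}$. Averaging the best-ranked directions is asymptotically optimal for smaller $\mu$. For nonconvex objectives, we also show that the descent test itself raises the floor by a factor between $1.49$ and $1.62$.

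## 1 Introduction

Our subject is the derivative-free problem
$$\min_{x\in\mathbb R^n}f(x),$$
in which $f$ has an $L$-Lipschitz gradient $g$ and is observed through a function $\tilde f$ with $|\tilde f-f|\le\omega$. Repeated evaluation does not reduce such an error. Every method therefore has a *noise floor*, a gradient norm below which it cannot guarantee progress.

Finite-difference and randomized line search methods have guarantees at the level $\sqrt{nL\omega}$ [2,3]. Randomized smoothing does better: balancing its bias $Lh$ against the noise bias $\sqrt n\,\omega/h$ gives $n^{1/4}\sqrt{L\omega}$. Lower bounds that hide a random direction from the method go back to [4,5]. Recent work determines the admissible noise for several convex classes up to constants and a factor $\sqrt{\log N}$ [6,7].

Evolution strategies rank a random population and average the selected directions. Arnold and Beyer showed, on the sphere model with Gaussian noise, that this averaging improves noise tolerance [8] and that an elitist parent tends to be overvalued [9]. Ye [10] gives noiseless complexity bounds for ranked averaging. Pan, Xia and Chan [11] recover gradient directions from antipodal rankings.

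Kimiaei and Yousefi [1] obtain complexity bounds under bounded noise for DAES, which combines antipodal sampling, weighted recombination and a descent test. To preserve their angle condition, they let the best-ranked direction dominate all others. The resulting accuracy is $\mathcal O(\sqrt{nL\omega})$. This raises the question studied here: *how does the noise floor depend on the number of directions that a descent method effectively recombines?*

### 1.1 Our Contribution

Theorem 1 answers this question with sharp constants for nonconvex, convex and strongly convex objectives. The two terms of the answer come from orthogonal parts of the gradient. One part cannot be detected within the budget. The other may be known exactly, but no available step is aligned with it well enough to pass the descent test.

Corollary 1 shows that the factor $\sqrt n$ in [1] belongs to the algorithm and cannot be removed by a better analysis. Theorem 2 gives a finite-dimensional guarantee for equal weights, using comparisons only. Theorem 3 separates descent methods from unrestricted ones.

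We claim no novelty for the exponent $1/4$. To our knowledge, the dependence on $\mu$, the constants and the separation are new. The hiding argument is taken from [5,6], and the overvalued starting point is a worst-case form of the effect in [9]. One step of our upper bound recovers a vector from approximate linear measurements, a problem studied in [12].

### 1.2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A *random direction* is uniform on the unit sphere. For $-L\le m<L$, put $a=(L+m)/2$, $b=(L-m)/2$, $r_0=2\sqrt{\omega/L}$, and
$$\theta=\sqrt{\frac{2\log N}{n}},\qquad \varepsilon_{\rm hid}=2\sqrt{\frac{b\omega}{\theta}},\qquad \varepsilon_{\rm rec}(\mu)=\frac{2\sqrt{L\omega}}{\theta\sqrt\mu},\qquad \varepsilon_\star^2=\varepsilon_{\rm hid}^2+\varepsilon_{\rm rec}(\mu)^2 .$$
A fixed $\eta\in(0,1/4)$ provides slack in the proofs, with
$$\theta_-=(1-2\eta)\theta,\qquad\theta_+=(1+\eta)\theta,\qquad P=\lceil N^{1-\eta}\rceil,\qquad M=\lceil N^{1-2\eta}\rceil .$$

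Section 2 defines the methods, Section 3 analyzes them, and Section 4 concludes. Appendix A contains the remaining proofs.

## 2 Descent Methods with Weighted Recombination

### 2.1 The Class $\mathcal M(N,\mu)$

Let $1\le\mu\le\infty$. A method in $\mathcal M(N,\mu)$ receives independent random directions $d_1,\dots,d_N$ and evaluates $\tilde f$ at no more than $N$ adaptively chosen points. It may know all problem constants and use further randomness. Its iterates are evaluated points, and every change of iterate satisfies two conditions.

- ***Descent test.*** $\tilde f(x^{\ell+1})<\tilde f(x^\ell)$.
- ***Admissible step.*** $x^{\ell+1}-x^\ell=\sum_jw_jd_j$ for real weights with $\|w\|_1^2\le\mu\|w\|^2$.

The ratio $\|w\|_1^2/\|w\|^2$ is the usual effective selection mass [13]. It is at most the number of nonzero weights. Signed weights cover antipodal sampling, and step lengths are unrestricted. If $n\le\min\{\mu,N\}$, every step is almost surely admissible.

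### 2.2 Ranked Recombination

The first method has an integer $\mu$, an even population size $\lambda\ge3\mu$, and step-sizes $h,\alpha>0$.

**Algorithm 1** (one iteration at $x$).

1. Draw $\lambda/2$ random directions and rank the points $x\pm hd_j$ by $\tilde f$.
2. Let $p$ be the average of the $\mu$ best signed directions.
3. Move to $x+\alpha p$ if this lowers $\tilde f$.

### 2.3 Probed Recombination

The second method first localizes the gradient. For a unit vector $d$, define
$$D_h(d)=\frac{\tilde f(x+hd)-\tilde f(x-hd)}{2h}.$$
It uses the radii and tolerances
$$h_0=\sqrt{2\omega/b},\quad \kappa_0=\sqrt{2b\omega},\qquad h_1=\sqrt{\omega/(b\theta)},\quad\kappa_1=2\sqrt{b\omega\theta},\qquad\hat\varepsilon=\frac{\kappa_1}{\theta_-}=\frac{\varepsilon_{\rm hid}}{1-2\eta}.$$

**Algorithm 2** (localization phase at $x$).

1. Set $c=(D_{h_0}(e_i))_{i\le n}$, where the $e_i$ are the coordinate vectors.
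2. Draw $P$ random directions and set $K=\{z:|z^Td_j-D_{h_1}(d_j)|\le\kappa_1\text{ for all }j\}$.
3. While some $z\in K$ has $\|z-c\|>\hat\varepsilon$, and at most $nM$ times:
   - probe the direction $u=(z-c)/\|z-c\|$ by evaluating $D_{h_0}(u)$;
   - intersect $K$ with $\{y:|y^Tu-D_{h_0}(u)|\le\kappa_0\}$;
   - put $s=D_{h_0}(u)-c^Tu$, and replace $c$ by $c+su$ if $|s|>3\kappa_0$.
4. Return $c$.

Let $\mu'=\min\{\mu,\theta^{-3/2}\}$ and $k=\lceil\mu'\rceil$. Fix $k$ nonnegative weights with sum $1$ and $\|w\|^2=1/\mu'$.

**Algorithm 3** (one iteration at $x$).

1. Obtain $c$ from Algorithm 2. Put $q=-c/\|c\|$, or any unit vector if $c=0$.
2. Draw $P$ new random directions and keep the first $k$ with $q^Td\ge\theta_-$. Stop if there are fewer.
3. Form $p=\sum_jw_jd_j$ from the kept directions.
4. Move to $x+r_0p/\|p\|$ if this lowers $\tilde f$ by more than $\eta\omega$. Otherwise stop.

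We count evaluations only. Step 3 of Algorithm 2 may take exponential time, whereas Algorithm 1 needs only sorting and averaging.

## 3 Analytical Study

### 3.1 Assumptions

- **(A$_S$)** $f(x^0)-\inf f\le\Delta$.
- **(A$_L$)** The map $x\mapsto g(x)-ax$ is $b$-Lipschitz on $\mathbb R^n$.
- **(A$_N$)** $\tilde f$ is a Borel function with $|\tilde f-f|\le\omega$.

For $C^2$ functions, (A$_L$) says $mI\preceq\nabla^2f\preceq LI$. The cases $m=-L$, $m=0$ and $m>0$ are the nonconvex, convex and strongly convex classes. Our hard instances also have compact level sets, as required in [1].

Limits are taken as $n\to\infty$ with $L,m,\eta$ fixed. The other parameters may vary. Unless stated otherwise, they satisfy
$$\Delta\ge n\omega,\qquad\log(\Delta/\omega)=o(\log N),\qquad\log N=o(n).\tag{1}$$
Hence $\theta\to0$, $n=N^{o(1)}$, and $e^{-(n-1)\theta^2/2}=\mathcal O(1/N)$.

***Noise floor.*** Let $\varepsilon(N,\mu)$ be the infimum of all $\varepsilon$ for which some method in $\mathcal M(N,\mu)$ achieves $\min_\ell\|g(x^\ell)\|\le\varepsilon$ with probability at least $1/2$ on every instance.

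***Standard facts.*** Let $d$ be a random direction and $\xi$ a standard Gaussian vector.

**(F1)** $\mathbb Ee^{z^Td}\le e^{\|z\|^2/(2n)}$. If $F$ is $\kappa$-Lipschitz on the sphere with mean zero, then $\mathbb Ee^{tF}\le e^{t^2\kappa^2/(2(n-1))}$, so $\mathbb P(F\ge\kappa s)\le e^{-(n-1)s^2/2}$ for $s\ge0$ [14].

**(F2)** Call $X\in\mathbb R^k$ $\sigma$-sub-Gaussian if $\mathbb Ee^{z^TX}\le e^{\sigma^2\|z\|^2/2}$ for all $z$. Integrating over Gaussian $z$ gives $\mathbb Ee^{s\|X\|^2/(2\sigma^2)}\le(1-s)^{-k/2}$ for $0<s<1$. Consequently $\mathbb P(\|X\|>\sigma(\sqrt k+\sqrt{2t}))\le e^{-t}$. Any $J$ such vectors satisfy $\mathbb E\max_i\|X_i\|^2\le\sigma^2(\sqrt k+\sqrt{2\log J})^2$.

**(F3)** Under (1), $\mathbb P(u^Td\ge\theta_-)=N^{-(1-2\eta)^2+o(1)}$ for unit $u$. This follows from (F1) and from integrating the density, proportional to $(1-t^2)^{(n-3)/2}$, over $[\theta_-,\theta_-+1/n]$.

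**(F4)** If unit vectors $u_1,\dots,u_M$ have pairwise inner products at most $\rho$, the Sudakov–Fernique inequality gives $\mathbb E\max_iu_i^T\xi\ge(1-o(1))\sqrt{2(1-\rho)\log M}$ as $M\to\infty$ [15].

**(F5)** Let $Z$ be an $n\times N$ standard Gaussian matrix and $T$ a closed set of unit vectors. With probability at least $1-e^{-t^2/2}$, we have $\min_{w\in T}\|Zw\|\ge\sqrt{n-1}-\mathbb E\max_{w\in T}w^T\xi-t$ [16].

### 3.2 The Lower Bound

This subsection needs only $N\to\infty$, $\log N=o(n)$ and $\Delta\ge n\omega$, so it covers polynomial budgets. Lemma 1 limits the alignment of admissible steps with a known direction $v$. Lemmas 2 and 3 hide a second direction $u$. Proposition 1 combines both obstacles in one function.

Take $x^0=0$ and fix a unit vector $v$. For unit $u\perp v$, define the band
$$\mathcal B_u=\{x:|u^Tx|\le\theta_+\|x\|\}.$$

**Lemma 1 (Alignment of admissible steps).** *If $\mu\le\theta^{-3/2}$, then with probability $1-o(1)$ every admissible step $s$ satisfies $|v^Ts|\le(1+2\eta)\theta\sqrt\mu\,\|s\|$.*

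*Proof.* By (F1), with probability $1-o(1)$ we have $|v^Td_j|\le\theta_+$ for all $j$. Then $|v^Ts|\le\theta_+\sqrt\mu\|w\|$. It remains to show that $\|s\|\ge(1-o(1))\|w\|$ uniformly.

Write $d_j=z_j/\|z_j\|$, where the $z_j$ are the columns of a Gaussian matrix $Z$. Since $\log N=o(n)$, all $\|z_j\|$ equal $(1+o(1))\sqrt n$ with probability $1-o(1)$. The weights $w_j'=w_j/\|z_j\|$ then satisfy $\|w'\|_1\le2\sqrt\mu\|w'\|$. The set $T$ of unit vectors with this property has
$$\mathbb E\max_{y\in T}y^T\xi\le2\sqrt{2\mu\log(2N)}=o(\sqrt n).$$
Now (F5) with $t=n^{1/4}$ gives $\|s\|=\|Zw'\|\ge(1-o(1))\|w\|$. ∎

**Lemma 2 (Hiding, after [5,6]).** *Suppose that $|f_u-\tilde V|\le\omega$ on $\mathcal B_u$ for all unit $u\perp v$, where $\tilde V$ does not depend on $u$. Let $\tilde f_u$ equal $\tilde V$ on $\mathcal B_u$ and $f_u$ elsewhere. For every method with $N$ evaluations there is a $u$ such that, with probability $1-o(1)$, the runs on $\tilde f_u$ and $\tilde V$ coincide and evaluate only points of $\mathcal B_u$.*

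*Proof.* Run the method on $\tilde V$, and draw $u$ uniformly and independently. By (F1), some evaluated point lies outside $\mathcal B_u$ with probability at most $2Ne^{-(n-1)\theta_+^2/2}=o(1)$. Otherwise the two runs coincide. Averaging over $u$ gives the claim. ∎

**Lemma 3 (Extension of a slope).** *Let $\phi:\mathbb R\to\mathbb R$ be even and $b'$-Lipschitz. Write $x=tu+y$ with $y\perp u$ and $r=\|y\|$. Then*
$$\Phi(x)=W(t,r):=\frac12\int_{r-t}^{r+t}\phi(\sigma)\,d\sigma$$
*has a $b'$-Lipschitz gradient on $\mathbb R^n$.*

*Proof.* We have $W_t\pm W_r=\phi(r\pm t)$. Between two points of the plane, the squared change of $\nabla W$ is therefore at most
$$\tfrac12b'^2\big[(\delta r+\delta t)^2+(\delta r-\delta t)^2\big]=b'^2(\delta r^2+\delta t^2).$$
Since $W$ is even in $r$, the function $\Phi$ is $C^1$ with $\nabla\Phi=W_tu+W_r\,y/r$, the last term being zero at $r=0$.

For fixed $(t,r)$ and $(t',r')$, both $\|\nabla\Phi(x)-\nabla\Phi(x')\|^2$ and $\|x-x'\|^2$ are affine in the cosine of the angle between $y$ and $y'$. At cosine $\pm1$, the required inequality is the planar one for $(t,r)$ and $(t',\pm r')$. ∎

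**Proposition 1 (Stagnation).** *For every method in $\mathcal M(N,\mu)$ there is an instance with $\|g(x^0)\|\ge(1-o(1))\varepsilon_\star$ on which, with probability $1-o(1)$, no step is accepted.*

*Proof.* It suffices to prove this with $1-\mathcal O(\eta)$ in place of the first $1-o(1)$. We may assume $a>0$: if $a=0$, pass to the subclass with parameters $(a,b)=(\eta L,(1-\eta)L)$.

Put $\varepsilon_2=(1-2\eta)\varepsilon_{\rm hid}$. If $\mu\le\theta^{-3/2}$, put $\varepsilon_1=(1-3\eta)\varepsilon_{\rm rec}(\mu)$. Otherwise $\varepsilon_{\rm rec}(\mu)=o(\varepsilon_{\rm hid})$, and we put $\varepsilon_1=0$. By Lemma 1, with probability $1-o(1)$,
$$\varepsilon_1|v^Ts|\le2(1-\eta)\sqrt{L\omega}\,\|s\|\quad\text{for all admissible }s.\tag{2}$$

*The objective.* Let $b'=(1-\eta)b$ and $r_1=2r_0/\eta$, so that $b'r_1=o(\varepsilon_2)$. Take $\Phi$ from Lemma 3 with
$$\phi(\sigma)=\min\{\varepsilon_2,(\varepsilon_2+b'r_1-b'|\sigma|)_+\}.$$
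Let $H(x)=b\|x\|^2/2$ for $\|x\|\le r_0$, and $H(x)=br_0(\|x\|-r_0/2)$ otherwise. Define
$$V(x)=\varepsilon_1v^Tx+\tfrac a2\|x\|^2+H(x),\qquad f_u=V+\Phi .$$
The gradient at the origin is $\varepsilon_1v+\varepsilon_2u$, which has the required norm.

On $\|x\|<r_1/\sqrt2$, the function $\Phi$ is linear and $\nabla H$ is $b$-Lipschitz. On $\|x\|>r_1/2$, the map $\nabla H$ is locally $\eta b$-Lipschitz and $\nabla\Phi$ is $b'$-Lipschitz. These open sets cover $\mathbb R^n$, so (A$_L$) holds.

Moreover $|\Phi|\le\frac12\int_{\mathbb R}\phi=\mathcal O(\omega/\theta)$ and $V\ge-\varepsilon_1^2/(2a)$. Thus $f_u$ is coercive and $f_u(0)-\inf f_u=\mathcal O(\omega/\theta^2)=o(n\omega)$, which gives (A$_S$).

*The noise.* On $\mathcal B_u$ we have $r-|t|\ge(1-2\theta_+)\|x\|$. Hence $|\Phi(x)|\le\theta_+\|x\|\,\phi((1-2\theta_+)\|x\|)$. This is at most $\theta_+\varepsilon_2\|x\|$, and also at most
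$$\frac{\theta_+(\varepsilon_2+b'r_1)^2}{4b'(1-2\theta_+)}=(1+o(1))\frac{(1+\eta)(1-2\eta)^2}{1-\eta}\,\omega\le\omega .$$
Lemma 2 therefore applies with
$$\tilde V(0)=-\omega,\qquad\tilde V(x)=V(x)+(\omega-\theta_+\varepsilon_2\|x\|)_+\quad(x\ne0).$$

*Rejection.* The tangent at radius $r_0$ gives $\frac a2\|s\|^2+H(s)\ge2\sqrt{L\omega}\|s\|-2\omega$. By (2), every admissible $s\neq0$ satisfies
$$\tilde V(s)\ge-\omega+\big(2\eta\sqrt{L\omega}-\theta_+\varepsilon_2\big)\|s\|\ge\tilde V(0),$$
because $\theta_+\varepsilon_2=\mathcal O(\sqrt{L\omega\theta})$. So no admissible step passes the descent test. ∎

### 3.3 The Matching Upper Bound

Lemma 4 turns antipodal differences into approximate linear measurements of the gradient. Lemma 5 bounds the number of nearly orthogonal candidates that can survive them. Propositions 2 and 3 then analyze the two phases.

**Lemma 4 (Residuals).** *Fix $x$ and $h>0$. For $\|d\|\le1$, let*
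$$Q(d)=\frac{f(x+hd)-f(x)}h-g(x)^Td-\frac{ah}2\|d\|^2,\qquad R(d)=\frac{Q(d)-Q(-d)}2 .$$
*Both functions are $bh$-Lipschitz. Every unit $d$ satisfies $|D_{h_0}(d)-g(x)^Td|\le\kappa_0$. A random direction satisfies $|D_{h_1}(d)-g(x)^Td|\le\kappa_1$ with probability $1-\mathcal O(1/N)$.*

*Proof.* By (A$_L$), $\|\nabla Q(d)\|\le bh\|d\|$. This gives the Lipschitz bounds and $|R|\le bh/2$. Also
$$|D_h(d)-g(x)^Td|\le|R(d)|+\omega/h .$$
For $h=h_0$, the right side is at most $\kappa_0$. Since $R$ is odd, (F1) gives $|R(d)|\le bh\theta$ with probability $1-\mathcal O(1/N)$. Finally, $bh_1\theta+\omega/h_1=\kappa_1$. ∎

**Lemma 5 (Two-sided separation).** *With probability at least $1-e^{-P/2}$, random directions $d_1,\dots,d_P$ have the following property. Whenever unit vectors $u_1,\dots,u_M$ have pairwise inner products at most $\theta^{1/4}$, there are $i,i',j$ with $u_i^Td_j\ge\theta_-$ and $u_{i'}^Td_j\le-\theta_-$.*

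*Proof.* Take a $1/n$-net of the sphere with at most $(3n)^n$ points. Fix net points $\bar u_1,\dots,\bar u_M$ with pairwise inner products at most $\theta^{1/4}+2/n$, and let $F(d)=\max_i\bar u_i^Td$. By (F4) and $\mathbb E\|\xi\|\le\sqrt n$,
$$\mathbb EF(d)\ge(\sqrt{1-2\eta}-o(1))\,\theta .$$
Now $F$ is $1$-Lipschitz, $\sqrt{1-2\eta}>1-2\eta$, and $n\theta^2\to\infty$. By (F1), both $F(d)$ and $F(-d)$ exceed $\theta_-+1/n$ with probability at least $1-1/e$.

This fails for all $d_j$ with probability at most $e^{-P}$. There are at most $(3n)^{nM}=e^{o(P)}$ families of net points. A union bound and rounding to the net finish the proof. ∎

**Proposition 2 (Localization).** *With probability $1-\mathcal O(N^{-\eta})$, Algorithm 2 returns $c$ with $\|c-g(x)\|\le\hat\varepsilon$.*

*Proof.* Write $g=g(x)$. With the stated probability, the property in Lemma 5 holds and, by Lemma 4, $g\in K$ throughout.

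Initially $\|g-c\|^2\le n\kappa_0^2$. An update of $c$ changes only the component of $g-c$ along $u$. Its absolute value goes from more than $2\kappa_0$ to at most $\kappa_0$. There are therefore at most $n/3$ updates.

Suppose that $M$ consecutive probes start from the same $c$, with points $z_i$ and directions $u_i$. For $i<i'$, the constraint added at probe $i$ gives $|(z_{i'}-c)^Tu_i|\le4\kappa_0$. Hence
$$u_i^Tu_{i'}\le4\kappa_0/\hat\varepsilon\le\sqrt{8\theta}\le\theta^{1/4}.$$
Lemma 5 now yields indices with $(z_i-z_{i'})^Td_j>2\hat\varepsilon\theta_-=2\kappa_1$. This is impossible, since both points lie in the initial set $K$.

Thus fewer than $nM$ probes are made. The loop ends with all of $K$, including $g$, within $\hat\varepsilon$ of $c$. ∎

**Proposition 3 (Termination).** *For large $n$, iterating Algorithm 3 defines a method in $\mathcal M(N,\mu)$. On every instance, its last iterate satisfies $\|g\|\le(1+\mathcal O(\eta))\varepsilon_\star$ with probability at least $1-N^{-\eta+o(1)}$.*

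*Proof.* At most $(\Delta+2\omega)/(\eta\omega)=N^{o(1)}$ steps are accepted. Each iteration uses $\mathcal O(P)$ evaluations and directions, so the budget is respected. The steps are admissible by the choice of $w$.

Since $\varepsilon_{\rm rec}(\mu')^2=\varepsilon_{\rm rec}(\mu)^2+o(\varepsilon_{\rm hid}^2)$, it suffices to show that the step is accepted with conditional probability $1-\mathcal O(N^{-\eta})$ whenever
$$\|g\|^2>\hat\varepsilon^2+\Big(\frac{1+\eta}{1-2\eta}\Big)^2\varepsilon_{\rm rec}(\mu')^2 .\tag{3}$$

By Proposition 2, we may assume $\|g-c\|\le\hat\varepsilon<\|g\|$. Then $g=-\gamma q+g_\perp$ with $g_\perp\perp q$, $\gamma>0$ and $\|g_\perp\|\le\hat\varepsilon$. By (3),
$$\gamma\,\theta_-\sqrt{\mu'}\ge2(1+\eta)\sqrt{L\omega}.$$

By (F3), the expected number of new directions with $q^Td\ge\theta_-$ is $N^{3\eta-4\eta^2+o(1)}\ge N^{2\eta}$, whereas $k\le n$. By Chebyshev's inequality, step 2 stops with probability $\mathcal O(N^{-2\eta})$. By (F1), all new directions have $q^Td\le\theta$ with probability $1-\mathcal O(N^{-\eta})$. Hence $\theta_-\le q^Tp\le\theta$.

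Condition on the components along $q$. The remaining components are independent and uniform on spheres of radius at most $1$ in $q^\perp$. So the part $p_\perp$ of $p$ in $q^\perp$ is sub-Gaussian with $\sigma^2=1/(\mu'(n-1))$. By (F1) and (F2), with probability $1-\mathcal O(1/N)$,
$$\sqrt{\mu'}\,g_\perp^Tp_\perp\le\hat\varepsilon\theta=o(\sqrt{L\omega}),\qquad\sqrt{\mu'}\,\|p_\perp\|\le1+\theta .$$
Since $\theta\sqrt{\mu'}\to0$, we obtain $-g^Tp/\|p\|\ge2(1+\eta-o(1))\sqrt{L\omega}$. The observed decrease is therefore at least
$$2(1+\eta-o(1))\sqrt{L\omega}\,r_0-\tfrac L2r_0^2-2\omega=(4\eta-o(1))\,\omega>\eta\omega .$$
A union bound over the iterations completes the proof. ∎

**Theorem 1 (Exact noise floor).** *Under (A$_S$), (A$_L$), (A$_N$) and (1), for any $\mu=\mu(n)\in[1,\infty]$,*
$$\varepsilon(N,\mu)^2=(1+o(1))\left[(L-m)\,\omega\sqrt{\frac{2n}{\log N}}+\frac{2nL\omega}{\mu\log N}\right].$$

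*Proof.* The bracket equals $\varepsilon_\star^2$. Combine Propositions 1 and 3, and let $\eta\downarrow0$. ∎

The two terms are equal at $\mu=L/(b\theta)$. Thus $\varepsilon(N,\mu)$ is within a constant of $\varepsilon(N,\infty)$ exactly when $\mu=\Omega(\sqrt{n/\log N})$.

**Corollary 1 (The floor of DAES).** *Let $N\to\infty$ and $\log N=o(n)$. For every tuning of DAES and every $m\in[-L,L)$, there is an instance with*
$$\|g(x^0)\|\ge(1-o(1))\sqrt{2nL\omega/\log N}$$
*on which, with probability $1-o(1)$, DAES accepts no step within $N$ evaluations.*

*Proof.* In the notation of [1], both $\varepsilon_{\bar w}$ and $\bar\varepsilon$ are at most $t_{\rm sel}<n^{-1/2}$. Scale the triangular direction so that the first group has total weight $1$. Its best direction has weight $1-\varepsilon_{\bar w}$. By the cross-group margin property, the other two groups together have weight less than $\bar\varepsilon$.

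After merging antipodal pairs, the effective selection mass is therefore $1+\mathcal O(n^{-1/2})$. DAES accepts only observed decreases, so Proposition 1 applies. ∎

### 3.4 Complexity of Ranked Recombination

For a unit vector $u$, let $\iota$ be the expected average of the $\mu$ largest among the $\lambda$ numbers $\pm u^Td_j$. Put
$$\bar\theta=\sqrt{\frac{2\log(e\lambda/\mu)}{n-1}},\qquad B=\mu^{-1/2}+\bar\theta,\qquad\varepsilon_{\rm rank}=\frac{4\sqrt{b\omega\bar\theta}+2B\sqrt{L\omega}}{\iota}.$$
The next result holds for all $n\ge2$ and does not require (1).

**Theorem 2 (Complexity bound).** *Let $\varepsilon>\varepsilon_{\rm rank}$ and $A=\iota\varepsilon-4\sqrt{b\omega\bar\theta}$. Run Algorithm 1 with $h=\sqrt{\omega/(b\bar\theta)}$ and $\alpha=A/(LB^2)$. The first index $\ell_T$ with $\|g(x^{\ell_T})\|\le\varepsilon$ satisfies*
$$\mathbb E\,\ell_T\le\frac{2LB^2(\Delta+2\omega)}{\iota^2(\varepsilon-\varepsilon_{\rm rank})^2}.$$

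**Proof:** See Appendix A.1.

**Corollary 2 (Two population sizes).**

1. *Let $\mu\le n$ be even and $\lambda=3\mu$. Then $\varepsilon_{\rm rank}=\mathcal O\big((n^{1/4}+\sqrt{n/\mu})\sqrt{L\omega}\big)$. Every level $\varepsilon\ge2\varepsilon_{\rm rank}$ is reached with $1+\mathcal O(nL(\Delta+\omega)\varepsilon^{-2})$ expected evaluations.*
2. *Under (1), let $\mu\le\theta^{-3/2}$ and $\lambda=2P$. With probability $1-o(1)$, Algorithm 1 reaches $(1+\mathcal O(\eta))(2\varepsilon_{\rm hid}+\varepsilon_{\rm rec}(\mu))$ within $N$ evaluations.*

**Proof:** See Appendix A.2.

The sum in part 2 is at most $\sqrt5\,\varepsilon_\star$, and it equals $(1+o(1))\varepsilon_\star$ when $\mu\theta\to0$. In part 1, equal weights on the best third of a population of order $\sqrt n$ reach $\mathcal O(n^{1/4}\sqrt{L\omega})$. By Corollary 1, DAES needs $\exp(\Omega(\sqrt n))$ evaluations to guarantee that level.

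### 3.5 The Cost of the Descent Test

For $m=-L$, Theorem 1 gives $\varepsilon(N,\infty)\sim2\sqrt{L\omega/\theta}$. Let $\varepsilon_{\rm free}(N)$ be the floor when both conditions of Section 2.1 are dropped, so that every evaluated point may count as an iterate.

**Theorem 3 (Separation).** *Let $m=-L$ and assume (1). For large $n$,*
$$1.24\sqrt{L\omega/\theta}\le\varepsilon_{\rm free}(N)\le1.34\sqrt{L\omega/\theta}.$$
*In particular, $1.49\le\varepsilon(N,\infty)/\varepsilon_{\rm free}(N)\le1.62$.*

**Proof:** See Appendices A.3 and A.4.

Table 1 compares the nonconvex results.

**Table 1.** Worst-case gradient norms, in units of $\sqrt{L\omega}$.

| Method | Level | Source |
|---|---|---|
| DAES | $\mathcal O(\sqrt n)$ | [1] |
| DAES, any tuning | at least $(2-o(1))/\theta$ | Corollary 1 |
| Algorithm 1, $\lambda=3\mu=\Theta(\sqrt n)$ | $\mathcal O(n^{1/4})$ | Corollary 2 |
| Best in $\mathcal M(N,\mu)$ | $(2+o(1))\sqrt{1/\theta+1/(\mu\theta^2)}$ | Theorem 1 |
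| Best unrestricted method | between $1.24/\sqrt\theta$ and $1.34/\sqrt\theta$ | Theorem 3 |

## 4 Conclusion

Under bounded noise, a step can be rejected unless its true decrease exceeds $2\omega$. Recombining $\mu$ directions improves alignment by a factor $\sqrt\mu$, because their components orthogonal to the gradient partly cancel. Winner-dominant weights give up this gain. Theorem 1 determines its size and the point at which it ends.

The sharp constants are asymptotic, our methods use the problem constants, and we report no numerical experiments. The exact value of $\varepsilon_{\rm free}$ remains open, as do the sharp constants for budgets of fixed polynomial degree.

## Appendix A. Remaining Proofs

### A.1 Proof of Theorem 2

Fix an iterate with $\|g\|>\varepsilon$, and let $Q_0=Q-\mathbb EQ(d)$ with $Q$ from Lemma 4. For unit $d$, the value $\tilde f(x+hd)/h$ differs from $g^Td+Q_0(d)$ by a constant and an error of at most $\omega/h$.

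Let $I$ be the selected set of signed directions, and let $I^*$ consist of the $\mu$ with smallest $g^Td$. Comparing their average noisy values gives
$$g^Tp\le\operatorname{avg}_{I^*}g^Td+\operatorname{avg}_{I^*}Q_0-\operatorname{avg}_IQ_0+2\omega/h .$$
For any random subset $J$ of size $\mu$ and any real $t$, Jensen's inequality and (F1) give
$$\exp(t\,\mathbb E\operatorname{avg}_JQ_0)\le\frac\lambda\mu\exp\Big(\frac{t^2b^2h^2}{2(n-1)}\Big).$$
Optimizing in $t$ yields $|\mathbb E\operatorname{avg}_JQ_0|\le bh\bar\theta$. Therefore
$$\mathbb Eg^Tp\le-\iota\|g\|+2bh\bar\theta+2\omega/h\le-A.$$

For a fixed index set of size $\mu$, antipodal pairs cancel, so the average is sub-Gaussian with $\sigma^2=1/(\mu n)$. There are at most $(e\lambda/\mu)^\mu$ such sets. By (F2), $\mathbb E\|p\|^2\le B^2$.

Whether or not the step is accepted, $\tilde f$ decreases by at least $-\alpha g^Tp-L\alpha^2\|p\|^2/2-2\omega$. Since $A=2B\sqrt{L\omega}+\iota(\varepsilon-\varepsilon_{\rm rank})$, the expected decrease is at least
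$$\frac{A^2}{2LB^2}-2\omega\ge\frac{\iota^2(\varepsilon-\varepsilon_{\rm rank})^2}{2LB^2}.$$
The total decrease is at most $\Delta+2\omega$. Summing over $\ell<\ell_T$ proves the theorem. ∎

### A.2 Proof of Corollary 2

In part 1, the $\mu$ largest signed values are the $\mu$ largest of $3\mu/2$ absolute values. Hence $\iota\ge\mathbb E|u^Td|\ge\sqrt{2/(\pi n)}$. Also $\bar\theta=\mathcal O(n^{-1/2})$ and $B=\mathcal O(\mu^{-1/2})$. Each iteration costs $\lambda+1$ evaluations, and Theorem 2 gives the claim.

In part 2, the count in the proof of Proposition 3 gives $\iota\ge(1-o(1))\theta_-$. Moreover $\bar\theta\le\theta$ and $B=(1+o(1))\mu^{-1/2}$. These estimates bound $\varepsilon_{\rm rank}$ as required. For $\varepsilon=(1+\eta)\varepsilon_{\rm rank}$, Theorem 2 gives
$$\mathbb E\ell_T\le\frac{\Delta+2\omega}{2\eta^2\omega}=N^{o(1)}.$$
The budget allows $N^\eta/3$ iterations, so Markov's inequality applies. ∎

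### A.3 Upper Bound in Theorem 3

Put $\eta=10^{-7}$, $\varepsilon=1.338\sqrt{L\omega/\theta}$, $h=0.86\,\varepsilon/L$ and $\gamma=\cos0.86$. Then
$$h\theta_-\gamma\varepsilon>1.004\,\omega,\qquad2Lh^2<4\omega/\theta.\tag{4}$$
At a center $x$, initially $x^0$, proceed as follows.

1. Draw $P$ random directions and evaluate $x+(i/n)hd_j$ for all $j$ and all integers $|i|\le n$.
2. Let $U$ consist of the unit vectors $u'$ such that $D_h(d)>0$ for every $d\in\{\pm d_j\}$ with $d^Tu'\ge\theta_-$.
3. Choose elements of $U$ with pairwise inner products at most $\theta^{1/4}$, until none can be added or $M$ have been chosen.
4. Evaluate $x-r_0u'$ for each chosen $u'$. Move to one of these points that lowers $\tilde f$ by at least $\omega$, or stop if there is none.

The method stops after $N^{o(1)}$ rounds and respects the budget. We show that, with probability $1-\mathcal O(N^{-\eta})$, each round either moves or evaluates a point with $\|g\|\le\varepsilon+Lh/n$. A union bound then proves the claim, since the last round does not move.

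Call $d$ *good* if the segment $[x,x+hd]$ contains a point with $\|g\|\le\varepsilon$. If at least half of the sphere is good, step 1 succeeds with probability at least $1-2^{-P}$.

Otherwise $\|g(x)\|>\varepsilon$, and we put $u=g(x)/\|g(x)\|$. Along a segment that is not good, the unit vector $g/\|g\|$ traces a curve of length at most $Lh/\varepsilon=0.86$. Thus $F(d)=u^Tg(x+hd)$ is at least $\gamma\varepsilon$ on half of the sphere.

Since $F$ is $\varepsilon$-Lipschitz, (F1) gives $\mathbb EF\ge(\gamma-\theta)\varepsilon$. With probability $1-\mathcal O(N^{-\eta})$, all $d\in\{\pm d_j\}$ then satisfy
$$F(d)\ge(\gamma-2\theta)\varepsilon,\qquad|u^Td|\le\theta .$$

Take such a $d=tu+y$ with $y\perp u$ and $t\ge\theta_-$. On both segments $[x+hy,x+hd]$ and $[x-hd,x-hy]$, we have $u^Tg\ge(\gamma-3\theta)\varepsilon$. By (4), $f$ increases by at least $1.002\,\omega$ along each. Hence
$$2hD_h(d)\ge0.004\,\omega+Y(y),\qquad Y(y)=f(x+hy)-f(x-hy).$$

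On the unit ball of $u^\perp$, the function $Y=2hR$ is odd and $2Lh^2$-Lipschitz. Given $t$, (F1) and (4) bound the probability of $Y\le-0.004\,\omega$ by $N^{-10^{-6}+o(1)}$. By (F3), this happens for some sampled $d$ with $t\ge\theta_-$ with probability at most $N^{3\eta-10^{-6}+o(1)}\le N^{-\eta}$. Outside these events, $u\in U$.

On the event of Lemma 5, step 3 cannot choose $M$ vectors, because $D_h(d_j)$ and $D_h(-d_j)$ cannot both be positive. By maximality, some chosen $u'$ has $u^Tu'>\theta^{1/4}$. Its step lowers $\tilde f$ by at least $r_0\theta^{1/4}\varepsilon-4\omega$, which exceeds $\omega$ for large $n$. ∎

### A.4 Lower Bound in Theorem 3

Choose $\beta\in(0,\pi/4)$ with $\sin2\beta=1/\sqrt3$, and $\zeta>0$ with $L\zeta^2=(1-\eta)\omega/(\sqrt3\,\theta_+)$. Let $C$ be the convex hull of the origin and the ball with center $\zeta u$ and radius $\zeta\sin\beta$. Define
$$f_u(x)=L\big[\operatorname{dist}(x,C)^2-\tfrac12\|x\|^2+2\zeta u^Tx\big].$$
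With $\Pi$ the projection onto $C$, its gradient is $g(x)=L[x-2(\Pi x-\zeta u)]$. This is $L$-Lipschitz because $I-2\Pi$ is nonexpansive. Since $\|\Pi x-\zeta u\|\le\zeta$, the function is coercive and $f_u(0)-\inf f_u\le2L\zeta^2\le\Delta$.

For $x\in\mathcal B_u$, write $\|x\|=r$ and $u^Tx=r\sin\psi$, with $|\psi|\le\arcsin\theta_+$. Put $\chi=2\psi+2\beta$.

*Case 1: $r\sin(\psi+\beta)\le\zeta\cos\beta$.* The projection lies on the conical part of $\partial C$, and
$$f_u/L=\tfrac12r^2\cos\chi+2\zeta r\sin\psi .$$
Since $r\sin\chi\le2\zeta\cos\beta\le2\zeta\cos\psi$,
$$0\le\partial_\psi f_u/L=2\zeta r\cos\psi-r^2\sin\chi\le\zeta^2/\sin\chi=(\sqrt3+o(1))\zeta^2 .$$
In the polar frame, $g/L=2\zeta(\sin\psi,\cos\psi)+r(\cos\chi,-\sin\chi)$. Its component along $(\sin\chi,\cos\chi)$ is $2\zeta\cos(2\beta+\psi)=(\sqrt{8/3}+o(1))\zeta$.

*Case 2: $r\sin(\psi+\beta)>\zeta\cos\beta$.* The projection lies on the ball, and
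$$f_u/L=\tfrac12r^2-2\zeta\sin\beta\,\|x-\zeta u\|+\text{const}.$$
As $r\cos\psi\le\|x-\zeta u\|$, we get $|\partial_\psi f_u|/L\le2\zeta^2\sin\beta<\zeta^2$. Also
$$\|g\|/L\ge r-2\zeta\sin\beta\ge(\cot\beta-2\sin\beta-o(1))\zeta>2\zeta .$$

Integrating in $\psi$ shows that, on $\mathcal B_u$, the function $f_u$ is within $\omega$ of its value at $\psi=0$. That value is a radial function independent of $u$. By Lemma 2, for some $u$ and with probability $1-o(1)$, every evaluated point lies in $\mathcal B_u$ and so satisfies
$$\|g\|^2\ge\Big(\frac8{3\sqrt3}-o(1)\Big)\frac{1-\eta}{1+\eta}\,\frac{L\omega}\theta .$$
Since $8/(3\sqrt3)>1.24^2$, a small $\eta$ completes the proof. ∎
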